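\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\large\bf The Exact Cost of an Unknown Mean in}
\vspace{2pt}
\centerline{\large\bf Variance Function Estimation for Functional Data}
\vspace{.55cm}

\begin{quotation}\small
\noindent {\it Abstract:}
This article determines the exact asymptotic minimax risk for estimating a variance function at a point when the covariate is a Gaussian curve, the mean is an unknown Lipschitz functional, and the variance function is regular enough for the mean to be the main source of error. If the covariance eigenvalues decay like $j^{-a}$, the risk is an explicit constant times $(\log n)^{-(a+1)}$. The constant is the same for normal errors as for errors with only four moments. It is attained by a weighted U-statistic that rests on a vanishing fraction of the sample, namely curves with unusually small principal component scores. Averaging held-out squared residuals is inefficient whichever estimator of the mean is used: for Brownian covariates and constant variance, the best such method loses a factor of about $19.8$.
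\end{quotation}

\section{Introduction}
Regression on a curve can be carried out without a parametric model by treating the curve as a point of a semi-metric space and smoothing over nearby points \cite{FV}. The price of this flexibility is high. For Brownian motion and similar processes, the attainable errors decay only like powers of $\log n$ \cite{Mas,Meister}. On this scale constants matter much more than usual. If the optimal risk is proportional to $(\log n)^{-3}$, a procedure that loses a factor of $8$ needs $n^2$ observations to do the work of $n$.

We consider independent and identically distributed observations from the model
\begin{equation}\label{model}
Y_i=m(X_i)+\sqrt{v(X_i)}\,\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $v$ is to be estimated and $m$ is a nuisance. Lian \cite{Lian} took $m$ and $v$ to be H\"older continuous, of orders $\alpha$ and $\beta$, in two different semi-metrics $d_m$ and $d_v$. In his bound for kernel smoothing of squared residuals, the unknown mean contributes
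\begin{equation}\label{lian}
h_m^{2\alpha}+\frac{\log n}{n\phi_m(h_m)},\qquad \phi_m(h)=P\{d_m(x,X)\le h\}.
\end{equation}
His simulations, two of which use Brownian covariates, favour residuals over direct smoothing of the squared responses. We ask how much the unknown mean really costs for such covariates, and how close residuals can come to that cost. For Lipschitz means we answer both questions with exact constants.

For finite-dimensional covariates the effect of the mean was studied in \cite{HC}. Minimax rates on a grid were found in \cite{WBCL,CLW}, where it was also observed that residuals from an optimal fit of the mean can be a poor basis for estimating the variance. Random designs allow faster rates, because some pairs of covariates are very close \cite{Robins,Shen}, and the minimax exponent for a constant variance under rough random designs was recently identified in \cite{AL}. These results give rates in a fixed dimension. In infinite dimensions, Lipschitz maps under a Gaussian measure were analysed through Hermite expansions and Gaussian Sobolev spaces in \cite{AGM}, and minimax rates for learning such maps are studied in \cite{AMP,Liu}. That work concerns the mean. To our knowledge, no exact constant in the sense of Pinsker \cite{Pinsker} has been obtained for the variance in functional regression.

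Several of our tools are familiar. The estimator is a projection U-statistic of the kind used for quadratic functionals \cite{BR,Laurent,Robins}, and the Dirichlet form that controls its bias is that of \cite{AGM}. Hiding a change of variance in a random mean with matched moments is the idea of \cite{WBCL}. We also use the grouping of scores into long blocks, as in functional quantization \cite{LP}, McShane's Lipschitz envelope \cite{McShane}, and the near orthogonality of high-degree spherical harmonic features at random points, which is known from kernel regression \cite{GMMM}. The new ingredients are a saddle point between the region of curve space used by the statistician and the frequencies used by the mean, and the two constructions that attain it.

Section 2 describes the estimator and states the results, including the comparison with residuals. Section 3 evaluates the constants for Brownian motion, and Section 4 concludes. All proofs are in the appendix.

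\section{Minimax Functional Variance Estimation}
Let $\mathcal H$ be a separable Hilbert space and $d_m(x_1,x_2)=\|x_1-x_2\|$. The $L_2$ distance between derivatives of a given order is covered by regarding that derivative as the covariate. We assume that $X$ has a centred Gaussian law $P$, whose covariance operator has an orthonormal eigenbasis $(\varphi_j)$ and eigenvalues
\begin{equation}\label{c:design}
\lambda_1\ge\lambda_2\ge\cdots>0,\qquad \lambda_j\sim\lambda j^{-a},\qquad \lambda>0,\ a>1.
\end{equation}
Here $\sim$ means that the ratio tends to one. The scores $\xi_j(y)=\langle y,\varphi_j\rangle/\sqrt{\lambda_j}$ are independent $N(0,1)$ variables under $P$. The law $P$ is taken as known, except in Corollary \ref{cor:unknown}.

Fix $L>0$, $M\ge3$ and $0<\beta\le1$. The regularity conditions are
\begin{equation}\label{c:lip}
\begin{array}{ll}
|m|\le M, & |m(x_1)-m(x_2)|\le L\,d_m(x_1,x_2),\\[2pt]
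0\le v\le M, & |v(x_1)-v(x_2)|\le M\,d_v(x_1,x_2)^\beta,
\end{array}
\end{equation}
and the errors satisfy
\begin{equation}\label{c:err}
E(\epsilon|X)=0,\qquad E(\epsilon^2|X)=1,\qquad E(\epsilon^4|X)\le M.
\end{equation}
We estimate $v$ at a fixed $x\in\mathcal H$. To isolate the effect of the mean, we assume that for some $C$ and some $\gamma>(a+1)/\beta$, and for all $y\in\mathcal H$ and $i\ge1$,
\begin{equation}\label{c:dv}
d_v(x,y)^2\le C\sum_jj^{-1-2\gamma}\{\xi_j(x)-\xi_j(y)\}^2,\qquad \sum_{j\le i}\xi_j(x)^2\le Ci.
\end{equation}
The first inequality holds for the projection semi-metric on any finite number of principal components. It also holds for $d_v\equiv0$, which is the case of constant variance. The second holds for $P$-almost every $x$. The minimax risk is
\[
\mathcal R_n=\inf_{\tilde v}\ \sup E|\tilde v-v(x)|,
\]
where the infimum is over all estimators and the supremum is over all $m$, $v$ and error laws satisfying (\ref{c:lip}) and (\ref{c:err}).

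The constants are built from the function $\rho(u)=u/\sinh 2u$, which decreases from $1/2$ to $0$ on $(0,\infty)$. For $t>0$, let $u(t)$ and $u_0(t)$ be the unique positive solutions of
\[
2u\tanh u\,\{1-\rho(u)\}=t^a,\qquad 2u_0\tanh u_0=t^a,
\]
and put
\[
J=\int_0^\infty\rho(u(t))\,dt,\qquad J_0=\int_0^\infty\rho(u_0(t))\,dt.
\]
Since $u(t)>u_0(t)$, we have $J<J_0$. We also write
\begin{equation}\label{scales}
k=\frac{2\log n}{(a+1)J},\quad \theta=\frac{k^a}{\lambda},\quad \Lambda=Jk\theta,\quad t_j=(\theta\lambda_j)^{-1/a},\quad s(t)=1-\rho(u(t)).
\end{equation}
Note that $kt_j$ does not depend on $n$ and that $kt_j\sim j$.

The estimator is constructed in two steps. The first replaces $P$ by a more concentrated law. Choose $\gamma_0$ with $(a+1)/(\beta\gamma)<\gamma_0<1$, and let $j_0=\lceil k^{\gamma_0}\rceil$ and $\mathcal J=\{j:j_0<j\le k^2\}$. Let $Q$ be the law under which the scores are independent, with distributions
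\[
N(\xi_j(x),k^{-2\gamma})\ \mbox{ for } j\le j_0,\qquad N(0,s(t_j))\ \mbox{ for } j\in\mathcal J,\qquad N(0,1)\ \mbox{ for } j>k^2.
\]
With $K=E_Q\log(dQ/dP)$, the weights are
\[
w_i=\frac{dQ}{dP}(X_i)\,1\{X_i\in\mathcal G\},\qquad \mathcal G=\Big\{\log\frac{dQ}{dP}\le K+k^{3/4}\Big\}.
\]
The second step chooses a space in which to approximate the mean. For $j\in\mathcal J$ let $z_j=\xi_j/\sqrt{s(t_j)}$ and $\kappa_j=1/\{\lambda_js(t_j)\}$. On functions of $z=(z_j)_{j\in\mathcal J}$ in $L_2(Q)$, consider the Ornstein--Uhlenbeck operator and the potential
\[
\mathcal L=\sum_{j\in\mathcal J}\kappa_j(-\partial_j^2+z_j\partial_j),\qquad V(z)=\theta\sum_{j\in\mathcal J}\rho(u(t_j))(z_j^2-1).
\]
Fix $\eta\in(0,1)$. Let $\mathcal S_0$ be spanned by the eigenfunctions of $\mathcal L$ with eigenvalue at most $k^{-1/8}\Lambda$. Let $\mathcal S_1$ be spanned by the eigenfunctions of $\mathcal L+V_+$ with eigenvalue at most $(1-\eta)\Lambda$, where $V_+=\max(V,0)$. Write $\Pi$ both for the orthogonal projection of $L_2(Q)$ onto $\mathcal S_0+\mathcal S_1$ and for its kernel. Our estimator is
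\begin{equation}\label{est}
\hat v(x)=\frac1n\sum_iw_iY_i^2-\frac1{n(n-1)}\sum_{i\ne i'}w_iw_{i'}Y_iY_{i'}\Pi(X_i,X_{i'})-\frac{L^2}{2(1-\eta)\Lambda}.
\end{equation}

The main result is as follows.
\begin{theorem}\label{thm:var}
Under conditions (\ref{c:design})--(\ref{c:dv}),
\[
\mathcal R_n\sim\frac{L^2}{2\Lambda}=\frac{\lambda L^2J^a}{2}\left(\frac{a+1}{2\log n}\right)^{a+1}.
\]
The maximal risk of (\ref{est}) is at most $\{(1-\eta)^{-1}+o(1)\}\mathcal R_n$. The minimax risk has the same asymptotic value when $v$ is known to be constant and the errors are known to be $N(0,1)$ and independent of the covariates.
\end{theorem}

\begin{remark}
Under (\ref{c:design}) the small ball probabilities satisfy the standard bound $\phi_m(h)\le\exp(-ch^{-2/(a-1)})$ for small $h$. Hence, for $\alpha=1$, no bandwidth makes (\ref{lian}) smaller in order than $(\log n)^{-(a-1)}$. The true cost of the mean is smaller by a factor of order $(\log n)^2$.
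\end{remark}

\begin{remark}\label{rem:fraction}
Only the first $j_0$ scores serve to localize at $x$. The scores in $\mathcal J$ are shrunk even when $v$ is constant, because a Lipschitz mean has less room to oscillate where the curves are crowded. The price is that few curves lie there. The proof shows that $K\sim\delta_a\log n$, where
\[
\delta_a=\frac1{(a+1)J}\int_0^\infty\{s(t)-1-\log s(t)\}\,dt>0,
\]
and that the set $\{\log(dQ/dP)\ge K-k^{3/4}\}$ has $Q$-probability tending to one. Its $P$-probability is at most $n^{-\delta_a+o(1)}$. Thus a polynomially small fraction of the sample carries almost all the weight.
\end{remark}

To compare (\ref{est}) with residuals, we need the exact accuracy with which the mean itself can be estimated. What matters for us in the next result is the constant; for rates in problems of this kind see \cite{AGM,AMP,Liu}.
\begin{theorem}\label{thm:mean}
Under conditions (\ref{c:design})--(\ref{c:err}),
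\[
\inf_{\hat m}\ \sup E\int(\hat m-m)^2\,dP\sim\lambda L^2J_0^a\left(\frac{a+1}{\log n}\right)^{a+1}.
\]
The same holds when $v\equiv1$ and the errors are $N(0,1)$ and independent of the covariates.
\end{theorem}

\begin{corollary}\label{cor:res}
Let $d_v\equiv0$. For any estimator $\hat m$ computed from one half of the sample, let $\hat v_{\rm res}$ be the average of $\{Y_i-\hat m(X_i)\}^2$ over the other half. Then
\[
\inf_{\hat m}\ \sup E|\hat v_{\rm res}-v|\sim2^{a+2}(J_0/J)^a\,\mathcal R_n.
\]
\end{corollary}

\begin{remark}
The loss has three sources. The U-statistic can use a space whose dimension is nearly the square of the effective sample size, and this accounts for $2^{a+1}$. Its bias has a known sign and can be centred, which accounts for $2$. The weights account for $(J_0/J)^a$.
\end{remark}

For a constant variance, the covariance operator need not be known.
\begin{corollary}\label{cor:unknown}
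Let $d_v\equiv0$. There is an estimator depending only on the data and on $a,\lambda,L,M,\eta$ whose maximal risk is at most $\{(1-\eta)^{-1}+o(1)\}\mathcal R_n$ for every centred Gaussian law $P$ satisfying (\ref{c:design}).
\end{corollary}

\section{Illustration with Brownian Motion}
For standard Brownian motion on $[0,1]$ with the $L_2$ distance, $a=2$ and $\lambda=\pi^{-2}$. Numerical quadrature gives $J\approx0.596$, $J_0\approx0.664$ and $\delta_2\approx0.083$. Table 1 shows the resulting risks for a constant variance.

\begin{table}[h]
\caption{Limit of $(\log n)^3/L^2$ times the maximal risk, for Brownian covariates.}
\begin{center}
\begin{tabular}{lcc}\hline
Method & Exact value & Numerical value\\ \hline
held-out residuals, best fit of the mean & $27J_0^2/\pi^2$ & 1.20\\
minimax (weighted U-statistic, $\eta\to0$) & $27J^2/(16\pi^2)$ & 0.0608\\ \hline
\end{tabular}
\end{center}
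\end{table}

The ratio of the two entries is about $19.8$. In terms of sample size, held-out residuals need about $n^{2.7}$ observations to match what (\ref{est}) achieves with $n$, although (\ref{est}) puts almost all its weight on at most about $n^{0.92}$ curves. These figures are worst-case limits on the scale of $\log n$, and they should not be read as predictions for moderate samples.

\section{Conclusion}
We have found the exact minimax cost of an unknown Lipschitz mean in variance function estimation with a Gaussian functional covariate. Attaining it involves both the use of pairs of observations and a shift of weight towards the crowded part of curve space. Held-out residuals miss the optimum by an explicit factor. Our results do not give the constant for H\"older means of order $\alpha<1$, or for semi-metrics $d_v$ under which smoothing $v$ costs as much as ignorance of $m$. For nonconstant $v$, our estimator uses the law of the covariate.

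\section*{Appendix}
Below, $C$ and $c$ are positive constants that do not depend on $n$, $m$, $v$ or the error law, and $n$ is taken large. We use three standard facts about a standard Gaussian vector $\zeta$ \cite{BLM}. If $F$ is $1$-Lipschitz, then $\mathrm{Var}\,F(\zeta)\le1$ (Poincar\'e) and $P\{F(\zeta)>EF(\zeta)+t\}\le e^{-t^2/2}$ (concentration). If a vector-valued map $T$ is $C_0$-Lipschitz on the ball of radius $\vartheta$ in $\mathbb R^d$ and $T(0)=0$, then the Sudakov--Fernique inequality gives
\begin{equation}\label{SF}
E\sup_{|A|\le\vartheta}|\langle\zeta,T(A)\rangle|\le2C_0\vartheta\sqrt d.
\end{equation}

We begin with the saddle point. Define $I$ and $\Gamma$ on $(0,\infty)$ by
\[
I(r)=r-1-\log r,\qquad \Gamma(N(N+1))=(N+1)\log(N+1)-N\log N.
\]
If $N=1/(e^{2u}-1)$ and $y=N(N+1)$, direct calculation gives
\begin{equation}\label{ident}
2N+1=\coth u,\quad y=\frac1{4\sinh^2u},\quad \Gamma(y)=2uN-\log(1-e^{-2u}),\quad y\Gamma'(y)=\rho(u).
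\end{equation}
Put $p(t)=t^{-a}\rho(u(t))$, so that $p(t)s(t)=1/\{4\sinh^2u(t)\}$, and let
\[
S(t)=\Gamma(p(t)s(t))+I(s(t)).
\]
The functions $\rho(u(t))$, $\Gamma(p(t)s(t))$ and $I(s(t))$ are nonnegative and nonincreasing. They are $O(\log(1/t))$ at zero and exponentially small at infinity. Since $kt_j\sim j$ and $j_0=o(k)$, each of them, denoted by $g$, satisfies
\begin{equation}\label{riemann}
\sum_{j\in\mathcal J}g(t_j)=k\int_0^\infty g(t)\,dt+o(k).
\end{equation}
By the \emph{unweighted version} of our definitions we mean that $u,J,s,j_0$ are replaced by $u_0,J_0,1,0$, so that $Q=P$. The preceding statements hold in that version too.

\begin{lemma}\label{lem:saddle}
(i) For all $t,r>0$, $\Gamma(p(t)r)+I(r)\ge S(t)$. (ii) $\int_0^\infty S(t)\,dt=(a+1)J$, and this identity also holds in the unweighted version.
\end{lemma}
\textbf{Proof:}
By (\ref{ident}), $y\Gamma'(y)$ increases with $y$. Hence
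\[
r\frac{d}{dr}\{\Gamma(pr)+I(r)\}=pr\,\Gamma'(pr)+r-1
\]
increases with $r$. At $r=s(t)$ it equals $\rho(u(t))+s(t)-1=0$, which proves (i).

When we differentiate $S$, the terms containing $s'$ therefore cancel; in the unweighted version they are absent. What remains is $S'=\rho p'/p=t^ap'$. Thus $(S-t^ap)'=-at^{a-1}p$, and integration by parts gives $\int(S-t^ap)\,dt=a\int t^ap\,dt$. Since $\int t^ap\,dt=J$, this is (ii). $\Box$

\begin{lemma}\label{lem:approx}
As $k\to\infty$, the rank $D$ of $\Pi$ satisfies
\[
\log D\le k\int_0^\infty\Gamma(p(t)s(t))\,dt-\eta Jk+o(k).
\]
Uniformly over Lipschitz functions $\bar m(z)$ with $|\bar m|\le M$ and $\sum_j\kappa_j(\partial_j\bar m)^2\le L^2$ almost everywhere,
\[
\|\bar m-\Pi\bar m\|_{L_2(Q)}^2\le\frac{L^2+o(1)}{(1-\eta)\Lambda}.
\]
Both statements also hold with $j_0=0$, and in the unweighted version.
\end{lemma}
\textbf{Proof:}
Write $u_j=u(t_j)$, $\rho_j=\rho(u_j)$ and $N_j=1/(e^{2u_j}-1)$. Then $\kappa_j=2\theta u_j\tanh u_j$ and $\theta\rho_j=\kappa_jN_j(N_j+1)$. Conjugation by the square root of the normal density turns the $j$th summand of $\mathcal L+V$ into the harmonic oscillator
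\[
\kappa_j\{-\partial^2+(N_j+\tfrac12)^2z^2-\tfrac12-N_j(N_j+1)\}.
\]
Its eigenvalues are
\[
\kappa_j\{(2N_j+1)i-N_j^2\}=\theta\{2u_j(i-N_j)+\rho_j\},\qquad i=0,1,\ldots.
\]
By (\ref{ident}) and (\ref{riemann}),
\[
\log\mathrm{tr}\,e^{-(\mathcal L+V)/\theta}=\sum_{j\in\mathcal J}\{\Gamma(N_j(N_j+1))-\rho_j\}=k\int\Gamma(ps)\,dt-Jk+o(k).
\]
Since $V_+\ge V$, the min--max principle gives $\dim\mathcal S_1\le e^{(1-\eta)\Lambda/\theta}\,\mathrm{tr}\,e^{-(\mathcal L+V)/\theta}$, and $\Lambda/\theta=Jk$. The eigenvalues of $\mathcal L$ are $\sum_j\kappa_ji_j$ with integers $i_j\ge0$, and $\kappa_j\ge cj^a$. Defining $k_0$ by $k_0^{a+1}=k^{-1/8}\Lambda$, we get
\[
\log\dim\mathcal S_0\le k_0+\log\mathrm{tr}\,e^{-\mathcal L/k_0^a}=O(k_0)=o(k).
\]
This proves the first statement.

For the second, let $t=k^{1/4}/\Lambda$ and $f=\bar m-e^{-t\mathcal L}\bar m$. By the spectral theorem, $e^{-t\mathcal L}\bar m$ lies within $M\exp(-k^{1/8})$ of $\mathcal S_0$, and the quadratic forms satisfy $\langle f,\mathcal Lf\rangle\le\langle\bar m,\mathcal L\bar m\rangle\le L^2$.

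By Mehler's formula, $f(z)=E\{\bar m(z)-\bar m(z')\,|\,z\}$, where $(z_j,z_j')$ are independent standard normal pairs with correlations $e^{-\kappa_jt}$. The vector $z-z'$ is independent of $z+z'$, and its $j$th coordinate has variance at most $2\kappa_jt$. Given $z+z'$, the difference $\bar m(z)-\bar m(z')$ is therefore an odd, $L\sqrt{2t}$-Lipschitz function of a standard Gaussian vector. Concentration and Jensen's inequality give $\|f\|_{L_4(Q)}^2\le Ct$. Moreover $E_QV^2=2\theta^2\sum\rho_j^2=O(\theta^2k)$, so
\[
E_Q(V_+f^2)\le C\theta\sqrt k\,t=O(k^{-1/4}).
\]
Hence $\langle f,(\mathcal L+V_+)f\rangle\le L^2+o(1)$. As $\mathcal L+V_+$ is nonnegative, the squared distance from $f$ to $\mathcal S_1$ is at most $\{L^2+o(1)\}/\{(1-\eta)\Lambda\}$. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:var}, upper bound:}
Recall that $\Lambda$ is of order $k^{a+1}$. By (\ref{c:dv}),
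\[
E_Qd_v(x,X)^2\le Ck^{-2\gamma}+C\sum_{j>j_0}j^{-1-2\gamma}\{1+\xi_j(x)^2\}=O(j_0^{-2\gamma}),
\]
so $|E_Qv-v(x)|=O(j_0^{-\beta\gamma})=o(1/\Lambda)$.

The function $\bar m(z)=E_Q(m|z)$ satisfies the hypothesis of Lemma \ref{lem:approx}. Given $z$, the covariance of $X$ under $Q$ has operator norm $O(k^{-2\gamma}+k^{-2a})=o(1/\Lambda)$. By the Poincar\'e inequality, $E_Q(m-\bar m)^2=o(1/\Lambda)$. Thus
\begin{equation}\label{bias}
0\le\|m-\Pi m\|_{L_2(Q)}^2\le\frac{L^2+o(1)}{(1-\eta)\Lambda}.
\end{equation}

The first $j_0$ scores contribute $O(j_0\log k)=o(k)$ to $K$, so (\ref{riemann}) gives $2K=k\int I(s(t))\,dt+o(k)$. Under $Q$, $\log(dQ/dP)$ is a quadratic polynomial in Gaussian variables, with variance $O(k)$. All moments of such polynomials are comparable, so $Q\{|\log(dQ/dP)-K|>k^{3/4}\}$ decays faster than any power of $k$.

Let $U$ denote the first two terms of (\ref{est}). Then
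\[
EU=E_Q\{1_{\mathcal G}(v+m^2)\}-\|\Pi(1_{\mathcal G}m)\|_{L_2(Q)}^2=v(x)+\|m-\Pi m\|_{L_2(Q)}^2+o(1/\Lambda).
\]
By (\ref{bias}), the absolute bias of $\hat v(x)$ is at most $\{L^2+o(1)\}/\{2(1-\eta)\Lambda\}$.

The weights are at most $\bar w=\exp(K+k^{3/4})$. We also have $E(Y^4|X)\le C$, $\|\Pi(1_{\mathcal G}m)\|_{L_2(Q)}\le M$ and $\iint\Pi^2\,dQ\,dQ=D$. Hoeffding's variance formula therefore gives
\[
\mathrm{Var}\,U\le C\Big(\frac{\bar w}{n}+\frac{\bar w^2D}{n^2}\Big).
\]
By Lemmas \ref{lem:saddle} and \ref{lem:approx} and the definition of $k$,
\[
\log\frac{\bar w^2D}{n^2}\le k\int S\,dt-\eta Jk-2\log n+o(k)=-\eta Jk+o(k).
\]
Since $D\ge1$, both terms of the variance are at most $e^{-ck}$. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:var}, lower bound:}
We take independent $N(0,1)$ errors and construct a random $L$-Lipschitz mean that cannot be told apart from extra noise. Fix $\eta\in(0,1)$. In this proof and in Lemmas \ref{lem:good}--\ref{lem:tv}, $k$ is multiplied by $1+\eta$, so that $2\log n=(a+1)Jk/(1+\eta)$. The quantities $\theta=k^a/\lambda$ and $\Lambda=Jk\theta$ change accordingly. Constants may depend on $\eta$.

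\emph{Step 1: blocks and radii.} By Lemma \ref{lem:saddle}(ii), we can fix $\tau>0$ and an integer $B$ such that $\tau\sum_{l=1}^BS(l\tau)>(a+1)J/(1+\eta)$. Put $b=\lfloor\tau k\rfloor$, $y_l=(l\tau)^a$ and $p_l=p(l\tau)$. Then, for some $c_1>0$,
\begin{equation}\label{budget}
b\sum_lS(l\tau)\ge2\log n+3c_1k,\qquad b\sum_ly_lp_l\le Jk.
\end{equation}
The second inequality holds because $t^ap(t)$ is decreasing.

Divide the first $Bb$ scores into $B$ consecutive blocks of length $b$, and write the $l$th block as $\sqrt{br_l}\,\omega_l$ with $|\omega_l|=1$. Under $P$, the vector $r=(r_l)$ is independent of $\omega=(\omega_l)$, which is uniform on $\mathcal M=(\mathbb S^{b-1})^B$. By the Chernoff bound for $\chi^2_b$, the probability that $r_l$ lies in a given interval is at most $\exp(-\frac b2\inf I)$, the infimum being over that interval.

We can therefore fix a compact cube $\mathcal K_0\subset(0,\infty)^B$ with $nP(r\notin\mathcal K_0)\to0$. Let $\mathcal K_1\subset(0,\infty)^B$ be a compact cube containing $\mathcal K_0$ in its interior. Cover $\mathcal K_1$ by finitely many open cubes $\mathcal C_\nu$ with centres $r^\nu$, so small that
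\begin{equation}\label{cubes}
r_l^\nu\le(1+\eta)r_l\ \mbox{ for all } l,\qquad \tau\sum_l|I(r_l)-I(r_l^\nu)|\le c_1\qquad(r\in\mathcal C_\nu).
\end{equation}
Choose smooth functions $\chi_\nu$, supported in $\mathcal C_\nu$, with $\sum_\nu\chi_\nu^2=1$ on $\mathcal K_1$. Choose also a smooth $\chi$ with values in $[0,1]$, equal to one on $\mathcal K_0$ and supported in the interior of $\mathcal K_1$. None of these choices depends on $n$.

\emph{Step 2: random spherical harmonics.} Define $N_{\nu l}>0$ by $N_{\nu l}(N_{\nu l}+1)=p_lr_l^\nu$, and let $\ell_{\nu l}=\lfloor bN_{\nu l}\rfloor$. Let $\mathcal V_\nu$ be the tensor product over $l$ of the spaces of real spherical harmonics of degree $\ell_{\nu l}$ on $\mathbb S^{b-1}$.

We use the following classical facts \cite{AH}. The group $SO(b)^B$ acts orthogonally and irreducibly on $\mathcal V_\nu$. The normalized zonal harmonics are unit vectors $\Phi_\nu(\omega)\in\mathcal V_\nu$ with
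\[
\Phi_\nu(O\omega)=O\Phi_\nu(\omega),\qquad \langle\Phi_\nu(\omega),\Phi_\nu(\omega')\rangle=\prod_lG_{\ell_{\nu l}}(\omega_l\cdot\omega_l'),
\]
where the Gegenbauer polynomials satisfy
\begin{equation}\label{geg}
G_\ell(1)=1,\quad G_\ell'(1)=\frac{\ell(\ell+b-2)}{b-1},\quad G_\ell''(1)=G_\ell'(1)\frac{(\ell-1)(\ell+b-1)}{b+1}.
\end{equation}
The harmonics of degree $\ell$ have dimension $\frac{2\ell+b-2}{\ell+b-2}\binom{\ell+b-2}{\ell}$.

By Stirling's formula, $D_\nu=\dim\mathcal V_\nu$ satisfies $\log D_\nu=b\sum_l\Gamma(p_lr_l^\nu)+o(k)$. Combining this with Lemma \ref{lem:saddle}(i), (\ref{budget}) and (\ref{cubes}), we obtain for every $\nu$
\begin{equation}\label{pairs}
n^2P(r\in\mathcal C_\nu)^2/D_\nu\le e^{-c_1k}.
\end{equation}
Thus at every radius the dimension greatly exceeds the expected number of pairs of observations.

Let $\zeta_\nu$ be independent standard Gaussian vectors in $\mathcal V_\nu$, let $\zeta=(\zeta_\nu)$, and for $r\in\mathcal K_1$ put
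\[
f_\nu(\omega)=\langle\zeta_\nu,\Phi_\nu(\omega)\rangle,\qquad F_r(\omega)=\sum_\nu\chi_\nu(r)f_\nu(\omega).
\]
Each $F_r(\omega)$ is $N(0,1)$.

\emph{Step 3: a Lipschitz modification.} Equip $\mathcal M$ with the metric
\[
d_r(\omega,\omega')^2=\sum_lr_ly_l^{-1}\angle(\omega_l,\omega_l')^2,
\]
and let $H=(1+\eta)\sqrt{Jbk}$, which is of order $k$. Write $[\,\cdot\,]_h$ for truncation to $[-h,h]$. For a small constant $\delta\in(0,1)$, to be fixed in Lemma \ref{lem:good}, define
\[
W_r(\omega)=\min_{\omega'\in\mathcal M}\Big\{\Big[\sum_\nu\chi_\nu(r)[f_\nu(\omega')]_{\sqrt k}\Big]_{\delta\sqrt k}+Hd_r(\omega,\omega')\Big\}.
\]
Then $|W_r|\le\delta\sqrt k$, and any minimizer has $Hd_r(\omega,\omega')\le2\delta\sqrt k$. The minimum may therefore be restricted to $\omega'$ within ordinary geodesic distance $\vartheta=C\delta/\sqrt k$ of $\omega$, where $C$ does not depend on $r$ or $\delta$. For such $\omega'$ the expression in braces is $C\sqrt k$-Lipschitz in $r$. Hence
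\begin{equation}\label{Wlip}
|W_r(\omega)-W_{r'}(\omega')|\le Hd_r(\omega,\omega')+C\sqrt k\,|r-r'|.
\end{equation}
By invariance, the law of $W_r(\omega)$ does not depend on $\omega$.

\emph{Step 4: the two hypotheses.} Lemma \ref{lem:moments} below supplies functions $\psi_r$, close to the identity, that correct the moments of $W_r$. Our random mean is
\begin{equation}\label{prior}
m=\sigma\chi(r)\,\psi_r(W_r(\omega)),\qquad \sigma=\frac{L}{(1+2\eta)\sqrt\Lambda},
\end{equation}
with $m=0$ when $r\notin\mathcal K_1$. We have $|m|\le\sigma(\sqrt k+1)\to0$.

To bound its Lipschitz constant, give the $l$th block of scores the Euclidean metric with squared length multiplied by $(\theta y_l)^{-1}$. In polar coordinates this metric is
\[
\frac b\theta\sum_ly_l^{-1}\Big(r_l|d\omega_l|^2+\frac{dr_l^2}{4r_l}\Big).
\]
By (\ref{Wlip}) and Lemma \ref{lem:moments}, along a segment traversed at unit speed $m$ changes at rate at most
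\[
\sigma\sqrt{\theta/b}\,\{(1+o(1))H+C\sqrt k\}=\sigma(1+\eta+o(1))\sqrt\Lambda.
\]
In the $l$th block, $\lambda_j\ge\lambda_{lb}\sim(\theta y_l)^{-1}$. So for large $n$ every realization of $m$ is $L$-Lipschitz on $\mathcal H$.

Let $\mathbb P_1$ be the law of the sample when $m$ is drawn from (\ref{prior}) and $v\equiv1$. Let $\mathbb P_0$ be its law when $m\equiv0$ and $v\equiv1+\sigma^2$. By Lemma \ref{lem:tv} below, their total variation distance tends to zero. Averaging the risks under the two hypotheses gives $\mathcal R_n\ge(1-o(1))\sigma^2/2$. The present $\Lambda$ is $(1+\eta)^{a+1}$ times the one in (\ref{scales}), so letting $\eta\to0$ completes the proof. $\Box$

\medskip
It remains to prove three lemmas. Fix $o\in\mathcal M$. For a tangent vector $A=(A_1,\ldots,A_B)\in\mathbb R^{B(b-1)}$ at $o$, let $\exp A\in\mathcal M$ be the end point of the corresponding geodesic. For $|A|\le1$ we have $d_r(o,\exp A)=|A|_r$, where $|A|_r^2=\sum_lr_ly_l^{-1}|A_l|^2$. The norms $|A|_r$ and $|A|$ are comparable uniformly on $\mathcal K_1$.

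\begin{lemma}\label{lem:good}
If $\delta$ is small enough, there is $c_2>0$ such that $P\{W_r(o)\ne F_r(o)\}\le e^{-8c_2k}$ for all $r\in\mathcal K_1$.
\end{lemma}
\textbf{Proof:}
In this proof $C$ does not depend on $\delta$. Write $F_r(\exp A)=\langle\zeta,T(A)\rangle$, where $T(A)=(\chi_\nu(r)\Phi_\nu(\exp A))_\nu$. The covariance of $F_r$ is a polynomial in the $B$ inner products $\omega_l\cdot\omega_l'$. By (\ref{geg}), its first and second partial derivatives at $(1,\ldots,1)$ are $O(k)$ and $O(k^2)$.

Take $\omega=\exp(A+tA')$ and $\omega'=\exp(A+t'A')$, with $|A|\le1$ and $|A'|=1$. Applying $\partial_t\partial_{t'}$ and $\partial_t^2\partial_{t'}^2$ to the covariance at $t=t'=0$ gives the squared norms of the first two derivatives of $T$ in the direction $A'$. At that point the inner products have zero first derivatives, so the chain rule involves only the partial derivatives just listed. The other derivatives of the inner products are bounded independently of $b$, because each block moves in a three-dimensional subspace. Hence $\|T'\|\le C\sqrt k$ and $\|T''\|\le Ck$ on the unit ball. The same bounds hold for each $\Phi_\nu\circ\exp$.

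Let $R(A)=T(A)-T(0)-T'(0)A$. Then $|R(A)|\le Ck|A|^2$ and $\|R'(A)\|\le Ck|A|$, so $R(A)/|A|$, extended by zero at the origin, is $Ck$-Lipschitz. Put $H_0=\sqrt{(1+\eta)Jbk}$, so that $H-H_0\ge ck$. Consider the events
\begin{align*}
&\mbox{(a) }\ |F_r(o)|\le\delta\sqrt k, &
&\mbox{(b) }\ \max_\nu\sup_{|A|\le\vartheta}|f_\nu(\exp A)|\le\sqrt k,\\
&\mbox{(c) }\ \sup_{A\ne0}\frac{|\langle\zeta,T'(0)A\rangle|}{|A|_r}\le\frac{H+H_0}2, &
&\mbox{(d) }\ \sup_{0<|A|\le\vartheta}\frac{|\langle\zeta,R(A)\rangle|}{|A|_r}\le\frac{H-H_0}2.
\end{align*}
The left sides of (a) and (b) are $1$-Lipschitz in $\zeta$, and those of (c) and (d) are $C\sqrt k$-Lipschitz. By (\ref{SF}), the left side of (b) has mean at most $C+C\delta\sqrt k$, and that of (d) has mean at most $C\delta k$. The left side of (c) is the dual norm of the gradient of $F_r$. By (\ref{geg}), (\ref{cubes}) and (\ref{budget}), its mean square is
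\[
\sum_\nu\chi_\nu(r)^2\sum_l\frac{y_l}{r_l}\,\ell_{\nu l}(\ell_{\nu l}+b-2)\le(1+\eta)b^2\sum_ly_lp_l\le H_0^2.
\]
For a small fixed $\delta$, concentration shows that each event fails with probability at most $e^{-ck}$.

Suppose that all four occur. By (b), the inner truncations in $W_r(o)$ are inactive for $|A|\le\vartheta$. By (c) and (d), $F_r(\exp A)+H|A|_r\ge F_r(o)$ for these $A$. By (a), this inequality survives the outer truncation, with equality at $A=0$. Hence $W_r(o)=F_r(o)$. $\Box$

\medskip
Let $h_j$ be the orthonormal Hermite polynomials for $N(0,1)$, so that $h_j'=\sqrt j\,h_{j-1}$. Cauchy's estimate on the circle $|t|=\sqrt j$, applied to $e^{tw-t^2/2}=\sum_jh_j(w)t^j/\sqrt{j!}$, gives
\begin{equation}\label{herm}
|h_j(w)|\le\exp(\sqrt j\,|w|+j/2).
\end{equation}
Put $q=\lceil k/\sqrt{\log k}\,\rceil$. Then $q=o(k)$, while $(q\log k)/k\to\infty$.

\begin{lemma}\label{lem:moments}
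There are nonrandom functions $\psi_r$, $r\in\mathcal K_1$, such that $Eh_j(\psi_r(W_r(o)))=0$ for $1\le j\le q$. They can be chosen so that, on $\mathcal K_1\times[-\sqrt k,\sqrt k]$, the map $(r,w)\mapsto\psi_r(w)-w$ has supremum norm and Lipschitz constant tending to zero.
\end{lemma}
\textbf{Proof:}
Abbreviate $W_r=W_r(o)$ and $F_r=F_r(o)$. For $\mu\in\mathbb R^q$ with $|\mu|\le e^{-2c_2k}$, put
\[
\psi^\mu(w)=w+\sum_{j=1}^q\mu_j\frac{h_{j-1}(w)}{\sqrt j},\qquad \Psi(\mu,r)=\big(Eh_i(\psi^\mu(W_r))\big)_{i=1}^q.
\]
By (\ref{herm}), uniformly in $j\le q$, the polynomial $h_j$ and its first two derivatives are bounded by $e^{o(k)}$ on $|w|\le\sqrt k+1$, and $Eh_j(F_r)^4\le e^{o(k)}$. In particular $|\psi^\mu(w)-w|\le1$ for $|w|\le\sqrt k$, and the second derivative of $\Psi$ in $\mu$ has norm at most $e^{o(k)}$.

At $\mu=0$ we have $\partial\Psi_i/\partial\mu_j=\sqrt{i/j}\,Eh_{i-1}(W_r)h_{j-1}(W_r)$. If $W_r$ were replaced by the standard normal variable $F_r$, then $\Psi(0,r)$ would vanish and this matrix would be the identity. By Lemma \ref{lem:good} and the Cauchy--Schwarz inequality, both statements hold up to errors of norm at most $e^{-3c_2k}$. Consequently $\mu\mapsto\mu-\Psi(\mu,r)$ maps the ball $|\mu|\le e^{-2c_2k}$ into itself and contracts distances by at least one half. Let $\mu(r)$ be its fixed point and put $\psi_r=\psi^{\mu(r)}$. This gives the required moments.

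To control the dependence on $r$, let $g=h_i\circ\psi^\mu$ and $Z_r=[F_r]_{\sqrt k}$. The law of $Z_r$ does not depend on $r$, so
\[
\Psi_i(\mu,r)-\Psi_i(\mu,r')=E\{g(W_r)-g(W_{r'})-g(Z_r)+g(Z_{r'})\}.
\]
The integrand vanishes when $W_r=F_r$ and $W_{r'}=F_{r'}$. By (\ref{Wlip}), its absolute value is always at most $e^{o(k)}(1+\max_\nu|f_\nu(o)|)|r-r'|$. Lemma \ref{lem:good} and the Cauchy--Schwarz inequality give $|\Psi(\mu,r)-\Psi(\mu,r')|\le e^{-3c_2k}|r-r'|$, and the contraction property gives $|\mu(r)-\mu(r')|\le2e^{-3c_2k}|r-r'|$. The last assertion now follows from the bounds on $h_j$ and $h_j'$. $\Box$

\begin{lemma}\label{lem:tv}
The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.
\end{lemma}
\textbf{Proof:}
Let $r^{(i)}$ and $\omega^{(i)}$ be the radii and directions of $X_i$. Realize the directions as $\omega^{(i)}=O_io$, where the $O_i$ are independent Haar elements of $SO(b)^B$, independent of the radii and of the remaining scores. It suffices to bound the expected distance between the conditional laws of the responses, given the covariates and the $O_i$. We may assume that all $r^{(i)}$ lie in $\mathcal K_0$.

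Regard $\sigma\psi_r(W_r(o))$ as a function $\mathcal A_r(\zeta)$ of $\zeta$. By invariance, $m(X_i)=\mathcal A_{r^{(i)}}(O_i^{-1}\zeta)$. The function $\mathcal A_r$ involves only those $\nu$ for which $r\in\mathcal C_\nu$. Moreover, for large $n$,
\begin{equation}\label{local}
|\mathcal A_r(\zeta)-\mathcal A_r(\zeta')|\le\sum_\nu\sup_{|A|\le\vartheta}|\langle\zeta_\nu-\zeta_\nu',\Phi_\nu(\exp A)\rangle|.
\end{equation}

\emph{Reduction to a small subspace.} We have $\Phi_\nu(\exp A)=e^{\hat A}\Phi_\nu(o)$, where $\hat A$ is the skew-symmetric generator of the corresponding rotations and is linear in $A$. A rotation in one plane acts on polynomials of degree $\ell$ with frequencies at most $\ell$. So $\|\hat A\|\le\sum_l\ell_{\nu l}|A_l|\le C\sqrt k$ for $|A|\le\vartheta$.

The Taylor polynomial $\sum_{j\le q}\hat A^j\Phi_\nu(o)/j!$ is a polynomial in $A$ with coefficients in $\mathcal V_\nu$. These coefficients span a subspace $\mathcal U_\nu$ of dimension
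\[
d_\nu\le\binom{Bb+q}{q}=e^{o(k)}.
\]
The Taylor remainder has norm at most $(C\sqrt k)^{q+1}/(q+1)!\le e^{-cq\log k}$.

Let $P_\nu$ be the projection onto $\mathcal U_\nu$. Since $E|\zeta_\nu|\le\sqrt{D_\nu}=e^{O(k)}$, it follows from (\ref{local}) that replacing each $O_i^{-1}\zeta_\nu$ by $P_\nu O_i^{-1}\zeta_\nu$ changes $m(X_i)$ by $o(1/n)$ in expected absolute value. As the errors are $N(0,1)$, this changes the joint law of $\zeta$ and the responses by $o(1)$ in total variation.

\emph{Independence.} For each $\nu$, the vectors $P_\nu O_i^{-1}\zeta_\nu\in\mathcal U_\nu$ with $r^{(i)}\in\mathcal C_\nu$ are jointly Gaussian with covariance $\mathrm{Id}+\Delta_\nu$. The diagonal blocks of $\Delta_\nu$ vanish, and the others are $P_\nu O_i^{-1}O_{i'}P_\nu$. For Haar $O$, the symmetric operator $E(OP_\nu O^{-1})$ commutes with an irreducible action, so it equals $(d_\nu/D_\nu)\mathrm{Id}$. Therefore $E\|P_\nu OP_\nu\|_{HS}^2=d_\nu^2/D_\nu$, and (\ref{pairs}) gives
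\[
E\|\Delta_\nu\|_{HS}^2\le n^2P(r\in\mathcal C_\nu)^2d_\nu^2/D_\nu\to0.
\]
By Pinsker's inequality, the distance between $N(0,\mathrm{Id}+\Delta)$ and $N(0,\mathrm{Id})$ is at most $2\|\Delta\|_{HS}$. Different $\nu$ are independent. At a cost of $o(1)$, we may thus replace all the vectors $P_\nu O_i^{-1}\zeta_\nu$ in use by $P_\nu\zeta_\nu^{(i)}$, where $\zeta^{(1)},\ldots,\zeta^{(n)}$ are independent copies of $\zeta$. Removing the projections by (\ref{local}) costs another $o(1)$.

\emph{Marginals.} The responses are now independent, of the form $\sigma U_i+\epsilon_i$. By Lemma \ref{lem:moments}, $|U_i|\le\sqrt k+1$ and $Eh_j(U_i)=0$ for $1\le j\le q$. The density of $(\sigma U_i+\epsilon_i)/\sqrt{1+\sigma^2}$ with respect to $N(0,1)$ has Hermite coefficients $\{\sigma^2/(1+\sigma^2)\}^{j/2}Eh_j(U_i)$. By (\ref{herm}), the $\chi^2$ divergence of the $i$th response from $N(0,1+\sigma^2)$ is at most
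\[
\sum_{j>q}\sigma^{2j}e^{2\sqrt j(\sqrt k+1)+j}\le e^{(\sqrt k+1)^2}\sum_{j>q}(e^2\sigma^2)^j\le e^{Ck-cq\log k}=o(1/n).
\]
Hence the product law is within $o(1)$ of $N(0,1+\sigma^2)^{\otimes n}$, which is the conditional law under $\mathbb P_0$. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:mean}:}
Use the unweighted version with $k=\log n/\{(a+1)J_0\}$. The claimed risk is then $L^2/\Lambda$. By Lemmas \ref{lem:saddle}(ii) and \ref{lem:approx}, $\log D\le\log n-\eta J_0k+o(k)$. The estimator $n^{-1}\sum_iY_i\Pi(X_i,\cdot)$ has integrated variance at most $CD/n\le e^{-ck}$, and its integrated squared bias satisfies (\ref{bias}). Letting $\eta\to0$ gives the upper bound.

For the lower bound, multiply $k$ by $1+\eta$ and repeat the construction of (\ref{prior}) in the unweighted version, with the following changes. In (\ref{budget}), $\log n$ replaces $2\log n$. We use a single cube $\mathcal C_1$ centred at $(1,\ldots,1)$, and take $\mathcal K_0\subset\mathcal K_1\subset\mathcal C_1$ to be smaller cubes with the same centre. Then $P(r\in\mathcal K_0)\to1$ and $D_1\ge ne^{c_1k}$. Lemmas \ref{lem:good} and \ref{lem:moments}, the Lipschitz bound, and the reduction to a small subspace in Lemma \ref{lem:tv} are unaffected.

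After that reduction, which costs $o(1)$ in total variation, the responses depend on $\zeta$ only through its projection onto $\mathcal T=\sum_iO_i\mathcal U_1$. Let $X_0$ be a new covariate with direction $\omega^{(0)}$. By irreducibility, the projection of $\Phi_1(\omega^{(0)})$ onto $\mathcal T$ has mean square norm at most $nd_1/D_1\to0$. Thus $f_1(\omega^{(0)})=Z+o_P(1)$, where $Z$ is $N(0,1)$ and independent of $X_0$ and the modified sample. Lemmas \ref{lem:good} and \ref{lem:moments} give $m(X_0)/\sigma=Z+o_P(1)$. For any estimators $\hat m$ and any fixed $h>0$, it follows that
\[
\liminf_nE\min\Big[h,\frac{\{\hat m(X_0)-m(X_0)\}^2}{\sigma^2}\Big]\ge\inf_{t\in\mathbb R}E\min\{h,(Z-t)^2\}=E\min(h,Z^2).
\]
Let $h\to\infty$ and then $\eta\to0$. $\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:res}:}
Given the first half of the sample, $\hat v_{\rm res}-v$ has mean $\int(\hat m-m)^2dP$. So its risk is at least the integrated risk of $\hat m$. If $\hat m$ is truncated to $[-M,M]$, which does not increase the latter, the conditional variance of $\hat v_{\rm res}$ is $O(1/n)$, and the two risks differ by $O(n^{-1/2})$. Since $\log(n/2)\sim\log n$, the result follows by dividing the expressions in Theorems \ref{thm:mean} and \ref{thm:var}. $\Box$

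\medskip
\noindent\textbf{Proof of Corollary \ref{cor:unknown}:}
Let $\hat\Sigma$ be the empirical covariance operator of the first half of the covariates, with eigenpairs $(\hat\lambda_j,\hat\varphi_j)$, and let $\Sigma$ be the true one. Since $E\|\hat\Sigma-\Sigma\|_{HS}^2=O(1/n)$, the event $\|\hat\Sigma-\Sigma\|\le n^{-1/3}$ fails with probability $O(n^{-1/3})$. We truncate the final estimator to $[0,M]$, so we may condition on a first half for which this event occurs.

For a covariate $X$ in the second half, let $\hat\xi=(\langle X,\hat\varphi_j\rangle/\hat\lambda_j^{1/2})_{j\le k^2}$. The eigenvalues involved are at least $ck^{-2a}$. Hence $\hat\lambda_j/\lambda_j\to1$ uniformly in $j\le k^2+1$, and $\mathrm{Cov}(\hat\xi)=\mathrm{Id}+O(n^{-1/4})$. Gaussian regression gives $X=T\hat\xi+X'$, with $X'$ independent of $\hat\xi$. Because $E(X\hat\xi_j)=\Sigma\hat\varphi_j/\hat\lambda_j^{1/2}$, the operator $T$ is within $O(n^{-1/4})$ of $\hat T:y\mapsto\sum_j\hat\lambda_j^{1/2}y_j\hat\varphi_j$. The covariance of $X'$ is within $O(n^{-1/4})$ of $\hat\Sigma-\hat T\hat T^*$, so it has norm $O(k^{-2a})$.

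It follows that $\bar m=E(Y|\hat\xi)$ satisfies $\sum_j(\partial\bar m/\partial\hat\xi_j)^2/\hat\lambda_j\le L^2+o(1)$. By the Poincar\'e inequality, $\mathrm{Var}(Y|\hat\xi)=v+o(1/\Lambda)$ uniformly.

Now compute (\ref{est}) from the second half with $j_0=0$, using $\hat\lambda_j$ and $\hat\xi$ as if $\hat\xi$ were standard normal, and intersect $\mathcal G$ with $\{|\hat\xi|^2\le k^3\}$. The part removed has exponentially small $Q$-probability. On the part retained, the true density of $\hat\xi$ is the standard normal density times $1+O(n^{-1/5})$. This factor changes the mean of the estimator by $O(n^{-1/5})$ and its variance bound by a constant. Since (\ref{riemann}) holds with $\hat\lambda_j$ in place of $\lambda_j$, the proof of the upper bound in Theorem \ref{thm:var} applies. $\Box$

\end{document}
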